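\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\conf}{\operatorname{conf}}

\begin{document}

\title{A Short Proof of the Regret Bound for Learning to Bid with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singhal, Fochesato, Aolaritei and D\"orfler proposed a contextual bandit algorithm for a price-maker wind power producer whose revenues arrive in batches of size $W$. Their main theorem bounds its average regret by $\mathcal{O}(T^{-1/(d+2)}\log T+WT^{-3/(d+2)})$, where $d$ is the zooming dimension. We give a short, self-contained proof. It uses one estimate on the suboptimality of a ball and one rule for counting rounds. The bound is obtained for every $W$ when $d>1$, and for $W\le T^{(d+1)/(d+2)}$ when $d\le1$. In the latter case we show that it is false without a restriction on $W$.
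\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{large} wind power producer moves prices with its own bids, and learns the outcome of a day's auctions only after all of that day's bids are placed. Singhal et al.~\cite{singhal} treat this as a Lipschitz contextual bandit problem with batched feedback. Their algorithm is a batched form of Slivkins's contextual zooming~\cite{slivkins}, which in turn builds on~\cite{ksu}.

Delays have also been studied for Lipschitz bandits without contexts. Liu, Kang and Lee~\cite{lkl} analyze a modified zooming algorithm under bounded delays and an elimination algorithm under stochastic delays. Liu, Chen and Huang~\cite{lch} extend the analysis of the latter to arbitrary delays. These results concern different algorithms and do not imply the theorem of~\cite{singhal}.

The only proof of that theorem known to us is the original one. It imports from~\cite{slivkins} a concentration bound, a separation property and two suboptimality estimates, the second of which is a sharper estimate for rounds that create a ball. It then partitions the rounds by the ball selected and by whether a new ball is created. Batching complicates both of these last ingredients. A ball can meet the activation condition in the middle of a batch, after it was selected on older data. Moreover, the claim that a ball of radius $r$ is selected only $\mathcal{O}(r^{-2}\log T+W)$ times without creating a ball is false (Appendix~\ref{app:range}).

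\noindent\textbf{Contributions.} We prove the theorem for the same algorithm and the same zooming dimension, citing only Hoeffding's lemma. Two changes simplify the argument.
\begin{itemize}
\item We bound suboptimality on the whole of each ball. This one bound controls both the number of balls and the cost of each round, so the second estimate is not needed.
\item A round can then be paid for by any ball that contains the played point. We let each ball pay for the batch in which it is created and for its first $r^{-2}\log T$ selections. This covers every round, so no partition is needed and we never count how often a ball is selected afterwards.
\end{itemize}
The concentration bound, the estimate~\eqref{eq:14}, its consequence for ball centers and the separation of centers are due to Slivkins~\cite{slivkins}, and are reproved here. Lipschitz continuity of the optimal value is used in a similar way in reinforcement learning~\cite{cao,sinclair}. The volume comparison and the dyadic sum are standard.

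\noindent\textbf{Outline.} Section~\ref{sec:setting} fixes the model. Section~\ref{sec:alg} gives the algorithm and the theorem, whose complete proof is Appendix~\ref{app:proof}. Section~\ref{sec:range} explains why the hypotheses are needed, and Section~\ref{sec:end} concludes.

\section{Problem setting}\label{sec:setting}
Let $\cF$ be the set of bids, $\cX$ the set of contexts, and $\cP=\cF\times\cX$.\footnote{In~\cite{singhal} this is written $\cP\subseteq\cF\times\cX$, but the bidder and the oracle may use every bid in every context, and the space used there is a cube. Proposition~\ref{prop:range} deals with proper subsets.} In round $t=1,\dots,T$, the bidder sees an arbitrary context $x_t$ and chooses a bid $f_t$. We write $p_t=(f_t,x_t)$. Given $p_t$ and everything that happened in earlier rounds, the reward $\pi_t$ has mean $\mu(p_t)$. The rounds form consecutive batches of length $W$, and rewards are revealed at the end of their batch. The assumptions are those of~\cite{singhal}.

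\begin{assumption}[Lipschitz continuity]\label{ass:lip}
For all $p,p'\in\cP$, $|\mu(p)-\mu(p')|\le\cD(p,p')$, where $\cD$ is the Euclidean distance.
\end{assumption}
\begin{assumption}[Compactness]\label{ass:cpt}
The set $\cP\subset\mathbb{R}^n$ is compact and is scaled to have diameter at most $1$.
\end{assumption}

As in~\cite{singhal}, rewards lie in an interval of length $1/2$. We put $L=\log T$ and take $T\ge3$ large enough that $|\mu|\le\sqrt L$, which is automatic for rewards in $[-1,1]$.\footnote{For an interval of length $\sigma>1/2$, the same proof applies with $L=4\sigma^2\log T$ in the algorithm and a constant that also depends on $\sigma$.}

The oracle value, the gap and the regret are
\begin{gather*}
\mu^\star(x)=\max_{f\in\cF}\mu(f,x),\qquad \Delta(f,x)=\mu^\star(x)-\mu(f,x),\\
R(T)=\sum_{t=1}^T\Delta(p_t).
\end{gather*}
Note that $0\le\Delta\le1$. As a maximum of $1$-Lipschitz functions, $\mu^\star$ is $1$-Lipschitz, so $\Delta$ is $2$-Lipschitz.

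Let $N_r$ be the largest number of points at mutual distance at least $r$ in
\[
\cP_{\mu,r}=\{p\in\cP:\Delta(p)\le10r\}.
\]
For a given multiplier $c$, the zooming dimension is
\[
d=d_c=\inf\{d'>0: N_r\le cr^{-d'}\ \text{for all } r\in(0,1)\}.
\]
We take $d$ finite. Then $N_r\le cr^{-d}$ on $(0,1)$, and $c\ge1$.

\section{Online bidding algorithm}\label{sec:alg}
\subsection{Algorithm description}
We restate Algorithm~1 of~\cite{singhal}. It keeps a growing set of active closed balls in $\cP$, starting from a root of radius $1$. A ball $B$ has a radius $r(B)$, a number $m(B)$ of recorded rewards, and their average $\nu(B)$, which is $0$ if $m(B)=0$. Its \emph{domain} is the part of $B$ that lies in no active ball of smaller radius. Define
\begin{align*}
\conf(B)&=\sqrt{L/(1+m(B))},\\
I^{\mathrm{pre}}(B)&=\nu(B)+r(B)+\conf(B),\\
I(B)&=r(B)+\min_{B'\ \mathrm{active}}\bigl(I^{\mathrm{pre}}(B')+\cD(B,B')\bigr),
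\end{align*}
where $\cD(B,B')$ is the distance between the centers. We call $B$ \emph{saturated} if $\conf(B)\le r(B)$. A saturated ball stays saturated. Each batch has two phases.

\smallskip
\noindent\textbf{Predict phase.} The state is frozen. In round $t$, a ball is \emph{relevant} if its domain contains a point with context $x_t$. Select a relevant ball $B_t$ of largest index $I$, and play any point $p_t=(f_t,x_t)$ in its domain.

\smallskip
\noindent\textbf{Update phase.} Process the rounds of the batch in order. If $B_t$ is now saturated and $p_t$ is still in its domain, activate the ball with center $p_t$ and radius $r(B_t)/2$, and call $B_t$ its \emph{parent}. In either case, record $\pi_t$ for $B_t$.

\subsection{Regret analysis}
\begin{theorem}[Regret bound]\label{thm:main}
Suppose that $d>1$, or that $W\le T^{(d+1)/(d+2)}$. With probability at least $1-2T^{-2}$, and hence also in expectation,
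\begin{equation}\label{eq:main}
\frac{R(T)}{T}\le C\left(T^{\frac{-1}{d+2}}\log T+WT^{\frac{-3}{d+2}}\right),
\end{equation}
where $C$ depends only on $n$, $c$ and $d$.
\end{theorem}

Appendix~\ref{app:proof} contains the proof. In outline, the gap is $\mathcal{O}(r)$ on every ball of radius $r$, there are $\mathcal{O}(r^{-d})$ such balls, and each pays for at most $L/r^2+W$ rounds.

The proof gives the explicit inequality~\eqref{eq:sum}, valid for all $d$, $W$ and $\varepsilon>0$. For $d>1$, choosing $\varepsilon$ there to be the larger of $(L/T)^{1/(d+2)}$ and $(W/T)^{1/d}$ sharpens~\eqref{eq:main} to
\[
R(T)/T=\mathcal{O}\bigl((L/T)^{\frac1{d+2}}+(W/T)^{\frac1d}\bigr).
\]

\section{Range of validity}\label{sec:range}
For a fixed delay, such as $W=24$, the hypothesis of Theorem~\ref{thm:main} holds for all large $T$. The statement in~\cite{singhal} does not restrict $W$, and its notation allows $\cP$ to be a proper subset of $\cF\times\cX$. For such a subset, we let the bidder and the oracle use only points of $\cP$. The next result, proved in Appendix~\ref{app:range}, shows what remains true under these readings. It is not used to prove Theorem~\ref{thm:main}.

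\begin{proposition}\label{prop:range}
\textup{(a)} For $d\le1$, the bound~\eqref{eq:main} does not hold uniformly in $W$.

\textup{(b)} On a proper subset $\cP$, it can fail for large $W$ even when $d=2$.

\textup{(c)} On every compact $\cP$ and for every $d$, it holds when $W\le T^{1/(d+2)}$, and in particular for fixed $W$ and large $T$.
\end{proposition}

\section{Conclusion}\label{sec:end}
Once the gap is controlled on whole balls, the effect of batching has a direct description: each new ball costs at most one batch, at a price per round proportional to its radius. Summing this cost gives the delay term of~\cite{singhal}.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Write $\mu(B)$ for the value of $\mu$ at the center of $B$.

\smallskip
\noindent\textbf{Noise.} Hoeffding's lemma~\cite{hoeffding} states that $\mathbb{E}e^{\lambda Z}\le e^{\lambda^2/32}$ for a centered variable $Z$ with values in an interval of length $1/2$. Fix $1\le k,m\le T$. Let $S$ be the sum of $\pi_t-\mu(p_t)$ over the first $m$ selections of the $k$th ball, or over all of them if there are fewer. Whether round $t$ contributes is decided before $\pi_t$ is drawn, so successive conditioning gives $\mathbb{E}e^{\lambda S}\le e^{\lambda^2m/32}$. By Chernoff's bound,
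\[
\Pr\Bigl(|S|>m\sqrt{L/(1+m)}\Bigr)\le2e^{-8Lm/(1+m)}\le2T^{-4}.
\]
Take a union bound over $k$ and $m$, and note that $|\mu-\mu(B)|\le r(B)$ on $B$. With probability at least $1-2T^{-2}$, every active ball satisfies
\begin{equation}\label{eq:clean}
|\nu(B)-\mu(B)|\le r(B)+\conf(B)
\end{equation}
in every predict phase. (If $m(B)=0$, this follows from $|\mu|\le\sqrt L$.) From now on we assume~\eqref{eq:clean}.

\smallskip
\noindent\textbf{Step 1: $\Delta\le30r$ on every ball of radius $r$.} By~\eqref{eq:clean} and Assumption~\ref{ass:lip}, any two balls $B,B'$ active in a predict phase satisfy
\begin{align*}
0&\le I^{\mathrm{pre}}(B')+\cD(B,B')-\mu(B)\\
&\le2\bigl(r(B')+\conf(B')+\cD(B,B')\bigr).
\end{align*}
The first inequality gives $I(B)\ge\mu(B)+r(B)\ge\max_B\mu$. A smallest active ball containing an optimal point for $x_t$ is relevant, so $I(B_t)\ge\mu^\star(x_t)$.

If $B_t$ is not the root, apply the second inequality to $B_t$ and its parent $B'$. The parent is saturated, so each of the three terms in the bracket is at most $2r(B_t)$. Hence $I(B_t)\le\mu(B_t)+13r(B_t)\le\mu(p_t)+14r(B_t)$, and
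\begin{equation}\label{eq:14}
\Delta(p_t)\le14r(B_t).
\end{equation}
For the root, both~\eqref{eq:14} and the claim follow from $\Delta\le1$. Any other ball of radius $r$ is centered at some $p_t$ with $r(B_t)=2r$, so the gap at its center is at most $28r$. Since $\Delta$ is $2$-Lipschitz, the claim follows.

\smallskip
\noindent\textbf{Step 2: at most $7^ncr^{-d}$ balls have radius $r$.} Their centers are more than $r$ apart, because each new center lies in the domain of a ball of radius $2r$. By Step~1 they lie in $\cP_{\mu,3r}$. This set is covered by at most $cr^{-d}$ balls of radius $3r$: use a maximal packing, or a single ball if $3r\ge1$. Comparing volumes, each covering ball contains at most $(3r+r/2)^n/(r/2)^n=7^n$ centers.

\smallskip
\noindent\textbf{Step 3: each ball pays for few rounds.} Say that $B$ \emph{pays} for round $t$ if $p_t\in B$ and either
\begin{enumerate}
\item[(i)] $B$ is activated in the batch containing $t$, or
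\item[(ii)] $B=B_t$, and $B$ is not saturated when $t$ is processed.
\end{enumerate}
A ball of radius $r$ pays for at most $W$ rounds under (i) and at most $L/r^2$ rounds under (ii).

Every round $t$ is paid for. Indeed, suppose $B_t$ is saturated when $t$ is processed. If $p_t$ is still in its domain, a ball is activated at $p_t$. If not, $p_t$ lies in a ball activated earlier in the same batch.

\smallskip
\noindent\textbf{Summation.} By Step~1, a round paid for by a ball of radius $r$ has gap at most $30r$. Thus, for every $\varepsilon>0$,
\begin{equation}\label{eq:sum}
R(T)\le30\varepsilon T+30\cdot7^nc\sum_{r}\bigl(Lr^{-d-1}+Wr^{1-d}\bigr),
\end{equation}
where $r$ runs over the numbers $1,\frac12,\frac14,\dots$ that exceed $\varepsilon$.

Take $\varepsilon=T^{-1/(d+2)}$. Then $\sum_r r^{-d-1}\le2\varepsilon^{-d-1}=2\varepsilon T$. If $d>1$, then $\sum_r r^{1-d}=\mathcal{O}(\varepsilon^{1-d})=\mathcal{O}(\varepsilon^3T)$. If $d\le1$, then $W\le\varepsilon T$ and $\sum_r r^{1-d}=\mathcal{O}(L)$. In both cases $R(T)/T=\mathcal{O}(\varepsilon L+W\varepsilon^3)$, which is~\eqref{eq:main}. \hfill$\square$

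\section{Proof of Proposition~\ref{prop:range}}\label{app:range}
The examples have noiseless rewards and bids $\cF=\{0,\frac13\}$. They use the segment $H=[0,\frac23]\times\{0\}$ and the contexts
\[
q_{ij}=\tfrac43\,2^{-i}(j,1),\qquad i\ge1,\quad 0\le j<2^{i-1}.
\]

\noindent\textbf{Part (a).} For $d<1$, take $W=T$ and any instance with a point of positive gap. The algorithm may play that point in every round, while the right side of~\eqref{eq:main} tends to $0$.

For $d=1$, let $\cX$ consist of $H$ and all the $q_{ij}$. Draw independent uniform bids $s_{ij}\in\cF$. Set $\mu(s_{ij},q_{ij})=2^{-i}/3$, and $\mu=0$ elsewhere. Assumption~\ref{ass:lip} holds because $q_{ij}$ is at distance at least $\frac23 2^{-i}$ from every other context. Also $N_r=\Theta(1/r)$ uniformly in the $s_{ij}$, so $d=1$ for a fixed large $c$.

Let $W=8^k$, and present each $q_{ij}$ with $i\le k$ for one batch, so that $T\le16^k$. Earlier rewards say nothing about $s_{ij}$. Hence any algorithm has expected regret $W\sum_{i\le k}2^{i-1}2^{-i}/6=kW/12$. But~\eqref{eq:main} would give $R(T)=\mathcal{O}(T^{2/3}\log T+W)=\mathcal{O}(W)$.

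\smallskip
\noindent\textbf{Part (b).} Let $\cP=(\{0\}\times[0,\frac23]^2)\cup(\{\frac13\}\times H)$ and $\mu(f,x)=f$. Then $N_r=\Theta(r^{-2})$, so $d=2$ for large $c$. Break ties by a fixed rule. Take $W=2\cdot5^k$ and $T=(3\cdot2^{k-1}-1)W$. For large $k$, half a batch suffices to saturate a ball of radius at least $2^{-k}$.

Let $B_{ij}$ be the ball of radius $2^{-i}$ about $(0,q_{ij})$. It contains no other center of level $i$ and no point with context in $H$. Its center lies in $B_{i-1,\lfloor j/2\rfloor}$, or in the root if $i=1$. Present each $q_{ij}$ with $i\le k$ for one batch, in order of increasing $i$. By induction, this batch selects a ball of radius $2^{1-i}$ and activates exactly $B_{ij}$.

Next, for each $j<2^{k-1}$, present a batch with context $z_j=(\frac43 2^{-k}j,\,2^{-k-1})$ in its first half and $w_j=(\frac43 2^{-k}j,\,0)$ in its second half. Since $(0,z_j)\in B_{kj}$, the first half activates the ball of radius $2^{-k-1}$ about $(0,z_j)$. This ball contains $(0,w_j)$, and no point with context $z_{j'}$ or $w_{j'}$ for $j'\ne j$.

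In the second half only the root is relevant, as the state is frozen. The algorithm may bid $0$ there, with gap $\frac13$. These rounds activate nothing, because $(0,w_j)$ has left the root's domain by the time they are processed. There are at least $T/6$ such rounds in all, so $R(T)\ge T/18$. Yet the right side of~\eqref{eq:main} tends to $0$, since $T=\Theta(10^k)$ and $5<10^{3/4}$.

In this run the root is selected at least $T/6$ times without activating a ball, which is not $\mathcal{O}(\log T+W)$. Deleting the bid $\frac13$ leaves the run unchanged. So the count quoted in the introduction fails on product spaces too.

\smallskip
\noindent\textbf{Part (c).} Appendix~\ref{app:proof} uses the product structure only in the last sentence of Step~1. Thus~\eqref{eq:14}, the bound $28r$ at centers, and Steps~2 and~3 remain valid. Let $\varepsilon=T^{-1/(d+2)}$. By~\eqref{eq:14}, the rounds of type (ii) cost $\mathcal{O}(\varepsilon TL)$ as before. The rounds of type (i) cost at most $W$ per ball, so it remains to count the balls.

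By Step~2, $\mathcal{O}(\varepsilon^{-d}L)$ balls have radius above $\varepsilon$. The parent of any other ball was selected at least $L/(4\varepsilon^2)$ times, so there are at most $4T\varepsilon^2=4\varepsilon^{-d}$ such parents. Each has at most $5^n$ children, by separation and volume. Since $\varepsilon^{-d}=\varepsilon^2T$, we obtain $R(T)/T=\mathcal{O}((\varepsilon+W\varepsilon^2)L)$, which gives~\eqref{eq:main} for $W\le1/\varepsilon$. \hfill$\square$

\end{document}
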